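# A Short Convergence Proof for Robust Adaptive Value Iteration in Semi-Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider the theorem of Gupta and Srivastava that robust adaptive asynchronous value iteration for a semi-Markov decision process (SMDP) converges to the optimal value function of the true model. We derive it from one identity and one monotone sequence, namely the amount by which the error exceeds a fixed tolerance. The proof needs no intermediate SMDPs, no robust fixed points, and no preliminary bound on the iterates. The theorem also contains a confidence statement, which is false with the printed constant. We give counterexamples and prove the corrected statement.**

## I. Introduction

A decision support system for a human operator has to make recommendations while it is still learning how long the operator takes to complete a task. Gupta and Srivastava [1] model this situation as an SMDP and apply value iteration (VI) against the worst model in a shrinking uncertainty set. Their main result [1, Theorem 2] states that the iterates converge to the true optimal value function, even if only some states are updated at each step.

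The proof in [1] follows the optimal value functions of the estimated SMDPs. It compares them with the true one, with each other, and with the iterates, and then solves a recursion along the update times of each state. The robust case is reduced to the non-robust case in a further step, using the contraction property of robust dynamic programming [2], [3]. For non-robust Markov decision processes, the result is due to Gullapalli and Barto [4].

The closest earlier approach is that of Szepesvári and Littman [5], to whom we owe the idea of comparing the approximate and true operators only at the true fixed point. The convergence claim can also be deduced from their general theorem. That theorem covers relaxation processes, and its proof passes through an unperturbed process, a rescaling lemma, and a perturbed process [6, Chapter 3]. The usual elementary alternative takes upper limits in the error recursion, which first requires a proof that the iterates are bounded. Related sequence estimates treat unbounded delays without model error [7, Lemma 3.2], and moving fixed points with bounded delays [8].

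In this work, we subtract a tolerance $\epsilon$ from the error before analyzing it. The excess behaves as if the model were known exactly: it never increases, and it contracts whenever all states have been updated. Thus boundedness, model error, and asynchrony are handled in a single step. Contraction over successive sweeps is the classical argument for exact asynchronous iterations [9, Chapter 6], and subtracting a steady-state level is a standard device for scalar recursions. We claim neither as new. Our observation is that together they prove the whole convergence theorem, with no auxiliary lemma.

We make two contributions: (i) a short, self-contained proof of convergence that covers the adaptive and robust algorithms of [1] at once, and (ii) a correction of the confidence statement in [1, Theorem 2].

Section II describes the model and the algorithm, and Section III states the results. Section IV shows by example why the correction is needed, and Section V concludes. The proofs are in the Appendix.

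## II. Background and Problem Formulation

We first recall the SMDP and then the iteration to be analyzed.

### A. Problem Setup

In [1], a state consists of a queue length and a cognitive level. The operator may wait, rest, skip a task, or serve it with normal or high fidelity. This structure plays no role in convergence, so we allow any state space $\mathcal S$ and nonempty sets of admissible actions $\mathcal A_s\subseteq\mathcal A$.

Action $a$ in state $s$ earns the expected reward $R(s,a)\in\mathbb R$. The next state $s'$ and the sojourn time $\tau$ have joint distribution $\mathbb P(s',\tau|s,a)$. As in [1], $\tau\in\{1,2,\dots\}$ counts time steps, and it may be unbounded. For a discount factor $\gamma\in(0,1)$, the optimal value function $V^*$ is the solution of the Bellman equation

$$
\begin{aligned}
V^*(s)&=\max_{a\in\mathcal A_s}Q^*(s,a),\\
Q^*(s,a)&=R(s,a)+\sum_{s',\tau}\gamma^\tau\,\mathbb P(s',\tau|s,a)\,V^*(s').
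\end{aligned}\tag{1}
$$

We write $\|\cdot\|$ for the max-norm. With finitely many states and actions, (1) has a unique solution by Banach's theorem, since $\gamma^\tau\le\gamma$. We use no property of $V^*$ other than (1).

### B. Robust Adaptive Value Iteration

At each time $t\ge1$ and for each pair $(s,a)$, the algorithm has a reward estimate $\hat R_t(s,a)$ and an estimated distribution $\hat{\mathbb P}_t(\cdot|s,a)$. It also has a nonempty uncertainty set $\mathcal P_t(s,a)$ of probability distributions of $(s',\tau)$. Starting from any $V_1\in\mathbb R^{\mathcal S}$, it selects sets $B_t\subseteq\mathcal S$ and computes

$$
Q_t(s,a)=\inf_{p\in\mathcal P_t(s,a)}\Big\{\hat R_t(s,a)+\sum_{s',\tau}\gamma^\tau p(s',\tau)V_t(s')\Big\},\tag{2}
$$

$$
V_{t+1}(s)=\begin{cases}\max_{a\in\mathcal A_s}Q_t(s,a),&\text{if }s\in B_t,\\ V_t(s),&\text{otherwise.}\end{cases}\tag{3}
$$

This is the asynchronous iteration for the robust equation [1, (4)]. Taking $\hat R_t=R$ gives the form [1, (7)], and taking $\mathcal P_t(s,a)=\{\hat{\mathbb P}_t(\cdot|s,a)\}$ gives the non-robust iteration [1, (6)]. Synchronous VI is the case $B_t=\mathcal S$. The estimates, the uncertainty sets, and the sets $B_t$ may depend on the observations in any way.

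## III. Convergence of Robust Adaptive SMDP

We keep the assumptions of [1] and their numbering. Assumptions (A3)–(A5) are required to hold with probability 1.

(A1) There are finitely many states and actions.

(A2) The estimates are bounded at every time.

(A3) $\hat R_t\to R$ and $\hat{\mathbb P}_t\to\mathbb P$ entrywise.

(A4) The uncertainty sets shrink to the true distribution: for all $s,a,s',\tau$,
$$\sup_{p\in\mathcal P_t(s,a)}|p(s',\tau)-\mathbb P(s',\tau|s,a)|\to0 .$$

(A5) Every admissible state-action pair is tried infinitely often, and every state belongs to infinitely many $B_t$.

In (A4) we ask only for entrywise convergence, which is implied by convergence in $\ell_1$. The condition on $B_t$ in (A5) is assumed in both appendices of [1]. It cannot be dropped, since a state that is never updated keeps its initial value.

*Theorem 1:* Under (A1)–(A5), the iterates (2)–(3) satisfy $V_t\to V^*$ with probability 1. Moreover, with probability 1, for all large $t$ and all $s$, every action that maximizes $Q_t(s,\cdot)$ is optimal for the true SMDP.

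*Proof:* The argument is given in Appendix A. ∎

Theorem 1 contains [1, Theorem 1] and the convergence statement of [1, Theorem 2]. The latter theorem also asserts that the policy is robust with probability at least $\alpha$, by a union bound on the events that an uncertainty set misses the true distribution. The sets are calibrated by

$$
\Psi_t(\alpha)=\frac{6\alpha}{|\mathcal S||\mathcal A|\pi^2t^2},\tag{4}
$$

with $\alpha=0.95$. In [1, Section II-C], this number serves both as an $\ell_1$ radius and as a probability in the union bound. Section IV shows that the assertion fails in both roles, so it cannot be proved as printed. The intended guarantee holds when each set fails with probability at most $\Psi_t(1-\alpha)$.

To state it, let $V^\rho_p$ be the expected discounted return of a policy $\rho$ under transition distributions $p=(p_{sa})$. The rewards may be fixed or may be a given function of $p$.

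*Theorem 2:* Let $\alpha\in(0,1)$, assume (A1), and suppose that
$$\Pr\big[\mathbb P(\cdot|s,a)\notin\mathcal P_t(s,a)\big]\le\Psi_t(1-\alpha)\quad\text{for all }t,s,a.$$
Then, with probability at least $\alpha$, all uncertainty sets at all times contain the true distributions. On this event, every policy $\rho$, including the one obtained at time $t$, satisfies

$$
V^\rho_{\mathbb P}\ \ge\ \inf_{p:\ p_{sa}\in\mathcal P_t(s,a)\ \forall s,a}V^\rho_p\tag{5}
$$

in every state and for every $t$.

*Proof:* The argument is given in Appendix B. ∎

Under the Bayesian model, the hypothesis of Theorem 2 holds for any sets of posterior probability at least $1-\Psi_t(1-\alpha)$. The credible $\ell_1$ balls discussed in [10] are one such choice.

## IV. Illustrations

The following examples satisfy (A1)–(A5) and violate the printed confidence statement. Each has one state, one action, a known reward of $1$, and $B_t=\mathcal S$. We write $\Psi_t=\Psi_t(\alpha)$ with $\alpha=0.95$.

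*Example 1 ($\Psi_t$ as a failure probability):* Since $\sum_t\Psi_t=\alpha<1$, we can choose disjoint events $F_t$ with $\Pr[F_t]=\Psi_t$. Let the true sojourn time be $2$. Let $\hat{\mathbb P}_t$ be the point mass at $\tau=1$ on $F_t$ and the true distribution otherwise, and put $\mathcal P_t=\{\hat{\mathbb P}_t\}$.

Every sample path has at most one wrong estimate, so the assumptions hold. On $F_t$, the set misses the true distribution, and (5) fails because $1/(1-\gamma^2)<1/(1-\gamma)$. The guarantee therefore holds at all times with probability only $0.05$. Even at the single time $t=1$, its probability is below $0.43$.

*Example 2 ($\Psi_t$ as a radius):* Let $\tau=1$ with probability $\theta$ and $\tau=2$ otherwise, where $\theta$ is uniform on $[0,1]$. If $k$ of the first $t$ observations equal $1$, the posterior mean is $\bar\theta_t=(k+1)/(t+2)$, and the posterior density is

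$$(t+1)\binom tk\theta^k(1-\theta)^{t-k}\le t+1 .$$

Let $\mathcal P_t$ be any nonempty set of distributions on $\{1,2\}$ within $\ell_1$ distance $\Psi_t$ of the posterior mean distribution. The assumptions hold by the strong law of large numbers. The set can contain the true distribution only if $|\theta-\bar\theta_t|\le\Psi_t/2$. This event has probability at most $(t+1)\Psi_t$, which tends to $0$.

The weaker guarantee (5) fails as well. The return $1/(1-\theta\gamma-(1-\theta)\gamma^2)$ is strictly increasing in $\theta$, so (5) requires $\theta\ge\bar\theta_t-\Psi_t/2$. The symmetry $(\theta,k)\mapsto(1-\theta,t-k)$ gives $\Pr[\theta\ge\bar\theta_t]=1/2$. Hence (5) has probability at most $\frac12+\frac12(t+1)\Psi_t$, which tends to $\frac12<\alpha$.

## V. Conclusions

We proved the convergence of robust adaptive asynchronous VI by following the excess of its error over a tolerance. Robustness and random sojourn times add almost nothing to the argument, because the one-step estimate is uniform over the uncertainty set and $\gamma^\tau\le\gamma$. We also showed that the confidence statement of [1] needs a correction, and that it holds once (4) is used as a failure probability with $1-\alpha$ in place of $\alpha$.

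## Appendix

### A. Proof of Theorem 1

Fix a sample path on which the assumptions hold, and fix $\epsilon>0$. For $p\in\mathcal P_t(s,a)$, subtract $Q^*(s,a)$ from the expression in braces in (2). By (1), with arguments suppressed, the difference equals

$$
\sum_{s',\tau}\gamma^\tau p\,(V_t-V^*)+\Big[\hat R_t-R+\sum_{s',\tau}\gamma^\tau(p-\mathbb P)\,V^*\Big].\tag{6}
$$

The first sum has absolute value at most $\gamma\|V_t-V^*\|$. The bracket does not involve $V_t$, and it tends to $0$ uniformly in $s$, $a$ and $p$. Indeed, for any $K$, the terms with $\tau>K$ contribute at most $2\gamma^K\|V^*\|$, and the finitely many other terms tend to $0$ uniformly by (A1), (A3) and (A4).

Choose $t_0$ such that the bracket has absolute value at most $(1-\gamma)\epsilon$ for $t\ge t_0$, and define the excess error

$$x_t=\max\{\|V_t-V^*\|-\epsilon,\ 0\}.$$

For $t\ge t_0$, the absolute value of (6) is at most $\gamma(\epsilon+x_t)+(1-\gamma)\epsilon=\epsilon+\gamma x_t$. This bound does not depend on $p$ or $a$, so it survives the infimum in (2) and the maximum in (3). Thus, for $s\in B_t$,

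$$
|V_{t+1}(s)-V^*(s)|\le\epsilon+\gamma x_t.\tag{7}
$$

A state outside $B_t$ keeps its error, which is at most $\epsilon+x_t$. Hence $x_t$ is nonincreasing for $t\ge t_0$.

Given $t\ge t_0$, (A5) provides $u>t$ such that every state is updated during $[t,u)$. Each entry of $V_u$ was last written at some step $k\in[t,u)$. By (7), its error is at most $\epsilon+\gamma x_k\le\epsilon+\gamma x_t$, and so $x_u\le\gamma x_t$. Repeating this step gives $x_t\to0$, that is, $\limsup_t\|V_t-V^*\|\le\epsilon$. Since $\epsilon$ was arbitrary, $V_t\to V^*$.

Finally, (6) now tends to $0$ uniformly, so $Q_t\to Q^*$. There are finitely many pairs $(s,a)$, so for large $t$ every maximizer of $Q_t(s,\cdot)$ also maximizes $Q^*(s,\cdot)$. ∎

*Remark 1:* Equation [1, (4)] can also be read as recomputing the reward estimate for each candidate $p$. Assumptions (A2) and (A3) then refer to all of these estimates, uniformly in $p$. The proof is unchanged, since (6) is bounded for each $p$ separately and (A2) keeps the infimum in (2) finite.

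*Remark 2:* The same argument gives a finite-time bound without (A3) and (A4). Suppose that the bracket in (6) has absolute value at most $\delta$ from time $t_0$ on. If $[t_0,t)$ contains $n$ disjoint intervals in each of which every state is updated, then taking $\epsilon=\delta/(1-\gamma)$ yields

$$\|V_t-V^*\|\le\frac{\delta}{1-\gamma}+\gamma^n\|V_{t_0}-V^*\|.$$

The first term is the familiar error level of approximate VI [11, Chapter 6].

### B. Proof of Theorem 2

We use the union bound proposed in [1], with the corrected constant. The probability that some set misses its true distribution is at most

$$\sum_{t\ge1}|\mathcal S||\mathcal A|\,\Psi_t(1-\alpha)=(1-\alpha)\,\frac6{\pi^2}\sum_{t\ge1}\frac1{t^2}=1-\alpha .$$

Outside this event, $p=\mathbb P$ is a candidate in the infimum in (5) for every $t$, which proves (5). ∎
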